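# A Short Proof of the Regret Guarantee for Survey Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the survey bandits of Krishnamurthy and Athey (2020), in which a linear contextual bandit algorithm stops collecting features that it finds irrelevant. We give a short, self-contained proof that their algorithm Ridge SurveyUCB has regret $O(d\sqrt{KT}\log T)$ with high probability. We also show that the confidence level in the original theorem can fail when an arm depends on a single feature, and that retuning one input repairs it.

## 1 Introduction

When each feature is a question that a user must answer, a bandit algorithm should learn which questions to stop asking. SurveyUCB (Krishnamurthy and Athey, 2020; henceforth KA) does this by deleting coordinates from its confidence ellipsoids. Each deletion changes the regression model, so each confidence set depends on the earlier ones. The analysis in KA tracks these changes through an invariant called Standard form, a lemma for aggregating conditional probabilities, and two families of truncated design matrices. It then imports a tail inequality and a potential lemma. Does a proof need to track the changes at all?

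**Our contributions:** It does not. We use two observations.

1. Every confidence set of an arm is a section of an ellipsoid defined by that arm's *complete* design matrix, unobserved entries included. Regret forces the determinant of this matrix to grow, whatever has been deleted.
2. The squared radius used by KA grows linearly with the size of the support. This pays for a union bound over all fixed supports, so nothing has to be conditioned on the support that the algorithm selects.

What remains is one determinant identity and one Gaussian integral. The only probabilistic result we quote is Ville's inequality.

Theorem 1 of KA asserts regret $O(d\sqrt{KT\log K}\log T)$ with probability $1-\delta$ when the algorithm's confidence parameter is $\delta$. Taken literally, this is false (Proposition 1). We leave the algorithm and its radius formula unchanged, and prove the slightly better rate $O(d\sqrt{KT}\log T)$ with probability $1-\delta$ in two settings:

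- on every instance, with the confidence parameter set to $\delta^2/(Kd^2)$;
- with the original parameter $\delta$, if each arm has at least two relevant features and the initial radius is at least one, as KA's Standard form requires.

The same approach gives KA's guarantee for Elastic Net SurveyUCB with no retuning.

**Related work:** We know of no analysis of SurveyUCB other than KA's. The algorithm builds on LinUCB (Li et al., 2010), and KA take their two imported lemmas from Abbasi-Yadkori et al. (2011). Those lemmas concern a fixed model and a fixed accumulation of rank-one terms. KA apply them to a support chosen from the data and to matrices that are rebuilt after deletions. Our argument avoids both steps.

The two computations we use are known. Lemma 1 is the determinant argument of Dani et al. (2008) and Abbasi-Yadkori et al. (2011). Lemma 2 is the method of mixtures (Robbins and Siegmund, 1970), in the likelihood form of Flynn et al. (2023) and Kirschner et al. (2025); the latter also treat sparse estimation. Weighting models by their size is standard in model selection (Barron et al., 1999). The remark that a valid confidence set never deletes a relevant feature is KA's.

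## 2 Preliminaries

### 2.1 Problem Setting

There are $d$ features and $K\ge2$ arms with unknown parameters $\beta_1,\dots,\beta_K\in\mathbb R^d$. The user at time $t$ has covariates $X_t\in\mathbb R^d$, and arm $k$ would pay $Y_k(t)=X_t^{\mathsf T}\beta_k+\epsilon_{k,t}$. The decision maker queries some coordinates of $X_t$, pulls an arm $a_t$, and sees its reward.

The covariates may depend on the past. The noise is $\sigma$-sub-Gaussian for some $\sigma>0$: given the past, $X_t$ and $a_t$, the mean of $e^{s\epsilon_{k,t}}$ is at most $e^{s^2\sigma^2/2}$ for all real $s$.

**Regret:** Let $r_t=\max_kX_t^{\mathsf T}\beta_k-X_t^{\mathsf T}\beta_{a_t}$ and $R_T=\sum_{t\le T}r_t$.

**Some notation:** Let $S_{k,t}=\{w\le t:a_w=k\}$ and $n_{k,t}=|S_{k,t}|$. For $H\subseteq[d]$, we write $\mathbb R^H$ for the vectors supported in $H$, and $\det_H$ for the principal minor indexed by $H$. We put $\|u\|_V^2=u^{\mathsf T}Vu$. The features in $\operatorname{Supp}(\beta_k)$ are *relevant* to arm $k$.

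### 2.2 Assumptions

Both assumptions are KA's, and they are in force throughout.

**Assumption 1 (Beta-min).** Every nonzero coordinate of every $\beta_k$ exceeds a known number $\beta_{\min}$ in absolute value.

**Assumption 2 (Bounded rewards).** For all $k$ and $t$, we have $\|X_t\|_1\le L$, $\|\beta_k\|_1\le b$ and $Y_k(t)\in[0,1]$.

In particular $\|X_t\|_2\le L$ and $\|\beta_k\|_2\le b$, and both $X_t^{\mathsf T}\beta_k$ and $r_t$ lie in $[0,1]$. As in KA, constants in $O(\cdot)$ may depend on $\sigma,L,b$, the regularization parameter $\alpha>0$, and $\delta$.

## 3 UCB for Survey Bandits

The complete design matrix and the confidence set of arm $k$ are

$$
V_{k,t}=\alpha I+\sum_{w\in S_{k,t}}X_wX_w^{\mathsf T},\qquad
C_{k,t}=\{u\in\mathbb R^{H_{k,t}}:\|u-\hat\beta_{k,t}\|_{V_{k,t}}\le\theta_{k,t}\}.
$$

**SurveyUCB.** Start with $H_{k,0}=[d]$, $\hat\beta_{k,0}=0$ and $\theta_{k,0}=\sqrt\alpha\,b$. At time $t$:

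1. Query the features in $\bigcup_kH_{k,t-1}$.
2. Pull an arm $k$ with the largest index $\max_{u\in C_{k,t-1}}X_t^{\mathsf T}u$.
3. Form $H_{k,t}$ by deleting from $H_{k,t-1}$ each $q$ with $\max_{u\in C_{k,t-1}}|u_q|\le\beta_{\min}$.
4. Compute a new estimate $\hat\beta_{k,t}\in\mathbb R^{H_{k,t}}$ and radius $\theta_{k,t}$. Leave the other arms unchanged.

A strict inequality in step 3 would change nothing below.

KA define $C_{k,t}$ using only the $H_{k,t}\times H_{k,t}$ block of $V_{k,t}$, which is observed because supports only shrink. This gives the same set, since $u-\hat\beta_{k,t}$ vanishes outside $H_{k,t}$.

## 4 General Regret Analysis

We first bound regret on any run in which the confidence sets hold. The radii need not be monotone.

**Lemma 1.** Suppose $\beta_k\in C_{k,t}$ for all $k$ and all $t<T$. With $\Theta_k=\max_{t<T}\theta_{k,t}$,

$$
R_T\le\sum_{k=1}^K\sqrt{(1+4\Theta_k^2)\,n_{k,T}\;d\log\Big(1+\frac{TL^2}{d\alpha}\Big)}.
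$$

*Proof.* Let arm $k$ be pulled at time $t$, and let $u\in C_{k,t-1}$ attain its index. The best arm's index is at least its mean reward, so $r_t\le X_t^{\mathsf T}(u-\beta_k)$. Also $\|u-\beta_k\|_{V_{k,t-1}}\le2\Theta_k$. By Cauchy–Schwarz, $r_t^2\le4\Theta_k^2\,X_t^{\mathsf T}V_{k,t-1}^{-1}X_t$. Hence

$$
\log\frac{\det V_{k,t}}{\det V_{k,t-1}}
=\log\big(1+X_t^{\mathsf T}V_{k,t-1}^{-1}X_t\big)
\ge\log\Big(1+\frac{r_t^2}{4\Theta_k^2}\Big)
\ge\frac{r_t^2}{1+4\Theta_k^2},
$$

using $\log(1+x)\ge x/(1+x)$ and $r_t\le1$. Summed over $t\in S_{k,T}$, the left side telescopes to $\log\det(V_{k,T}/\alpha)$. By AM–GM on the eigenvalues, this is at most $d\log(1+TL^2/(d\alpha))$. Apply Cauchy–Schwarz to $\sum_{t\in S_{k,T}}r_t$ and add over the arms. ∎

## 5 Tail Inequality for Adapted Observations

Ville's inequality (Ville, 1939) states that a nonnegative supermartingale with constant initial value $M_0>0$ satisfies $\Pr[\exists t:M_t>M_0/p]\le p$.

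Let $\hat\beta^H_{k,t}$ be the minimizer over $\mathbb R^H$ of the ridge loss

$$
\ell_{k,t}(u)=\alpha\|u\|_2^2+\sum_{w\in S_{k,t}}\big(Y_k(w)-X_w^{\mathsf T}u\big)^2 .
$$

It is defined for every $H$, whether or not the algorithm can compute it.

**Lemma 2.** Fix an arm $k$, a nonempty set $H\supseteq\operatorname{Supp}(\beta_k)$ and $p\in(0,1)$. With probability at least $1-p$, for all $t$,

$$
\|\hat\beta^H_{k,t}-\beta_k\|^2_{V_{k,t}}\le\sigma^2\log\frac{\det_H(V_{k,t}/\alpha)}{p^2}+\alpha b^2 .
$$

*Proof.* Omit the subscript $k$, and set

$$
M_t=\int_{\mathbb R^H}\exp\Big(\frac{\ell_t(\beta)-\ell_t(u)}{2\sigma^2}\Big)\,du .
$$

A pull of the arm at time $t$ multiplies the integrand by $\exp(s\epsilon_t-s^2\sigma^2/2)$, where $s=X_t^{\mathsf T}(u-\beta)/\sigma^2$. This factor has conditional mean at most one, so $M_t$ is a supermartingale.

On $\mathbb R^H$, which contains $\beta$, we have $\ell_t(u)=\ell_t(\hat\beta_t^H)+\|u-\hat\beta_t^H\|_{V_t}^2$. The integral is therefore Gaussian:

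$$
M_t=\frac{(2\pi\sigma^2)^{|H|/2}}{\sqrt{\det_HV_t}}\exp\Big(\frac{\|\hat\beta_t^H-\beta\|_{V_t}^2}{2\sigma^2}\Big).
$$

By Ville's inequality, $M_t\le M_0/p$ for all $t$ with probability at least $1-p$. Take logarithms, and use $V_0=\alpha I$, $\hat\beta_0^H=0$ and $\|\beta\|_2\le b$. ∎

## 6 Ridge SurveyUCB

Let $A_n=1+nL^2/\alpha$. Ridge SurveyUCB takes a confidence parameter $\gamma\in(0,1)$. When $H_{k,t}=H$ and $n_{k,t}=n\ge1$, it uses $\hat\beta_{k,t}=\hat\beta_{k,t}^H$ and

$$
\theta_{k,t}=\sigma\sqrt{|H|\log\frac{K(1+n)^2A_n}{\gamma}}+\sqrt\alpha\,b. \tag{1}
$$

This is equation (2) of KA, who take $\gamma=\delta$. Write $\eta=\sqrt{\gamma/K}$.

**Corollary 1.** Fix an arm $k$, and fix a number $p_H\in(0,1)$ for each nonempty $H\supseteq\operatorname{Supp}(\beta_k)$. Suppose that whenever $H_{k,t}$ is such a set $H$ and $n_{k,t}=n\ge1$,

$$
p_H\ge\sqrt{\frac{\det_H(V_{k,t}/\alpha)}{A_n^{|H|}}}\;\Big(\frac{\eta}{1+n}\Big)^{|H|}. \tag{2}
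$$

Then $\beta_k\in C_{k,t}$ for all $t$ with probability at least $1-\sum_Hp_H$.

*Proof.* With this probability, Lemma 2 holds for all these sets $H$ at once, with $p=p_H$. We induct on $t$, starting from $\beta_k\in C_{k,0}$. Suppose $\beta_k\in C_{k,t-1}$ and arm $k$ is pulled at time $t$. By Assumption 1 no relevant feature is deleted, so $H_{k,t}\supseteq\operatorname{Supp}(\beta_k)$. If $H_{k,t}$ is empty, then $\beta_k=0\in C_{k,t}$. Otherwise (2) shows that the bound of Lemma 2 for $H=H_{k,t}$ is at most $\theta_{k,t}^2$. ∎

Every eigenvalue of $V_{k,t}/\alpha$ is at most $A_n$, so the square root in (2) is at most one.

**Theorem 1 (Ridge SurveyUCB regret).** Let $\delta\in(0,1)$ and $\alpha>0$. Suppose that either

- **(a)** $\gamma=\delta^2/(Kd^2)$; or
- **(b)** $\gamma=\delta$, each arm has at least two relevant features, and $\alpha\ge\min(L^2/3,\,1/b^2)$.

Then with probability at least $1-\delta$, for all $T\ge2$,

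$$
R_T\le\sqrt{(1+4\Theta^2)\,KTd\log\Big(1+\frac{TL^2}{d\alpha}\Big)}=O\big(d\sqrt{KT}\log T\big),
$$

where $\Theta$ is the value of (1) at $|H|=d$ and $n=T$.

The condition on $\alpha$ in (b) is already implicit in KA. Their Definition 2 requires every radius to be at least one, and for the initial radius this says $\alpha\ge1/b^2$. For $\alpha<\min(L^2/3,1/b^2)$ we prove only (a).

*Proof.* It suffices to find, for each arm, weights satisfying (2) with $\sum_Hp_H\le\delta/K$. Indeed, Corollary 1, Lemma 1 and $\sum_k\sqrt{n_{k,T}}\le\sqrt{KT}$ then give the displayed inequality. For the rate, note that $K/\gamma\le(Kd/\delta)^2$. If $T\ge Kd$, this gives $\Theta^2=O(d\log T)$. If $T<Kd$, the rate follows instead from $R_T\le T\le\sqrt{KdT}$.

**(a)** Here $\eta=\delta/(Kd)$. The weights $p_H=(\eta/2)^{|H|}$ satisfy (2), and

$$
\sum_Hp_H\le(1+\eta/2)^d-1\le e^{\delta/(2K)}-1\le\delta/K .
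$$

**(b)** We show that deleting many features takes many pulls, so that the factor $1+n$ in (2) pays for the choice of support. Let $\mu$ be the smallest absolute value of a nonzero coordinate of $\beta_k$, and put $F=b^2/\mu^2$. There are at least two such coordinates, so $\mu\le b/2$ and $F\ge4$.

Suppose $q$ is deleted on the basis of $C_{k,w}$, and let $v\in\mathbb R^{H_{k,w}}$ have $v_q=1$. Both points $\hat\beta_{k,w}\pm\theta_{k,w}v/\|v\|_{V_{k,w}}$ lie in $C_{k,w}$, so $\theta_{k,w}/\|v\|_{V_{k,w}}\le\beta_{\min}<\mu$. Since $\theta_{k,w}\ge\sqrt\alpha\,b$, we get

$$
\|v\|^2_{V_{k,t}}\ge\alpha F\qquad\text{for all }t\ge w. \tag{3}
$$

Assume $\alpha\ge L^2/3$; Appendix A does the count for $1/b^2\le\alpha<L^2/3$. After $n$ pulls, $V_{k,t}-\alpha I$ has trace at most $3\alpha n$. By (3) with $v=e_q$, each deleted feature contributes at least $3\alpha$ to this trace. So the number $j=d-|H|$ of deleted features is at most $n$, and (2) holds with

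$$
p_H=(\eta/N_j)^{|H|},\qquad N_j=1+\max(1,j).
$$

The number of sets of size $i+2=d-j$ that contain two given relevant features is $\binom{i+j}{i}=\prod_{m=1}^i(1+j/m)\le N_j^i$. Since $N_j\ge2$ and $\eta\le1/\sqrt2<3/4$,

$$
\sum_Hp_H\le\frac{\eta^2}{4}\sum_{i\ge0}\eta^i\le\eta^2=\delta/K. \qquad∎
$$

The choice $\gamma=\delta$ does not work on every instance, and neither does any constant multiple of $\delta$. We defer the proof to Appendix B.

**Proposition 1.** There is an instance with $d=1$, $K=2$ and $\alpha=b=L=1$ that satisfies Assumptions 1 and 2 and has the following property. For every sufficiently small $\gamma$, with probability at least $\gamma^{3/4}$, Ridge SurveyUCB has $R_T\ge(T-\log_2(1/\gamma))/100$ for all $T$.

## 7 Elastic Net SurveyUCB

KA's second algorithm deletes a feature only if it passes the test in step 3 and its current estimate is zero. For $n=n_{k,t}\ge1$, put $z_n=\sigma L\sqrt{2n\log(4dKn^2/\delta)}$. With the tuning in equations (3) and (4) of KA, the algorithm uses

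$$
\hat\beta_{k,t}=\operatorname*{arg\,min}_{u\in\mathbb R^{H_{k,t}}}\big\{\ell_{k,t}(u)+\alpha\|u\|_2^2+4z_n\|u\|_1\big\},
\qquad\theta_{k,t}^2=6bz_n+4\alpha b^2 .
$$

Here one event covers every support. We defer the proof to Appendix C.

**Theorem 2 (Elastic Net SurveyUCB regret).** Let $\delta\in(0,1)$ and $\alpha>0$. With probability at least $1-\delta$, for all $T\ge2$,

$$
R_T=O\big(K^{1/4}d^{1/2}T^{3/4}\log^{3/4}(T)\log^{1/4}(dK)\big).
$$

## A Proof for Theorem 1(b) with Small Regularization

Suppose $1/b^2\le\alpha<L^2/3$, and put $\lambda=\max\{1,\log_F(1+L^2/\alpha)\}$. Consider a time at which arm $k$ has $n\ge1$ pulls, design matrix $V$, and support $H\supseteq\operatorname{Supp}(\beta_k)$. Write $|H|=i+2=d-j$.

**Number of deletions.** List the features in $H$ first, followed by the deleted features in reverse order of deletion. Run Gram–Schmidt on the corresponding basis vectors in the inner product given by $V$. The squared lengths of the resulting vectors multiply to $\det V$. Each is at least $\alpha$, and for a deleted feature it is at least $\alpha F$ by (3). On the other hand, each pull multiplies the determinant by at most $1+L^2/\alpha$. Therefore

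$$
F^j\le\det(V/\alpha)\le(1+L^2/\alpha)^n,\qquad\text{so}\qquad j\le\lambda n .
$$

**The minor.** The $H\times H$ block of $V/\alpha$ has eigenvalues at least one, and their excesses over one sum to at most $A_n-1$. The largest is thus at most $A_n$. Since $A_n\ge4$, the others are at most $(A_n+1)/2\le5A_n/8$.

The smallest is also at most $4^{1-\lambda}A_n$. This is clear if $\lambda=1$. If $\lambda>1$, then $L^2/\alpha=F^\lambda-1$. Using $X_w^{\mathsf T}\beta_k\in[0,1]$, $\|\beta_k\|_2^2\ge2\mu^2$ and $1/\alpha\le b^2$, we get

$$
\frac{\|\beta_k\|_V^2}{\alpha\|\beta_k\|_2^2}\le1+\frac{nF}2\le nF-(n-1)F^{1-\lambda}=F^{1-\lambda}A_n\le4^{1-\lambda}A_n .
$$

Altogether $\det_H(V/\alpha)\le4^{1-\lambda}(5/8)^iA_n^{i+2}$.

**The weights.** These two bounds show that (2) holds with

$$
p_H=2^{1-\lambda}(5/8)^{i/2}(\eta/N_j)^{i+2},\qquad N_j=1+\max(1,j/\lambda).
$$

Since $1+j/m\le N_j\max(1,\lambda/m)$,

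$$
\binom{i+j}{i}N_j^{-i}\le\prod_{m=1}^i\max(1,\lambda/m)\le\sum_{m=0}^i\frac{\lambda^m}{m!},
$$

because the product is one of the terms of the sum. Let $c=\sqrt5/4$, so that $\eta\sqrt{5/8}\le c<\log2$. Then

$$
\sum_Hp_H\le\frac{\eta^2}4\,2^{1-\lambda}\sum_{i\ge0}c^i\sum_{m=0}^i\frac{\lambda^m}{m!}
=\frac{\eta^2}4\cdot\frac{2^{1-\lambda}e^{c\lambda}}{1-c}
\le\frac{\eta^2}4\cdot\frac{e^c}{1-c}\le\frac\delta K,
$$

as $\lambda\ge1$ and $e^c/(1-c)<1.75/0.44<4$. ∎

## B Proof for Proposition 1

Take $X_t=1$, $\sigma=1/2$ and $\beta_{\min}=1/4$. Arm 1 pays independent Bernoulli$(1/2)$ rewards, and arm 2 always pays $0.49$.

After $m$ pulls of arm 2, its weighted estimation error is $0.49/\sqrt{1+m}$, which is below its radius. Arm 2 therefore keeps its feature, and its index is always at least $0.49$.

Let $n=\lfloor\frac34\log_2(1/\gamma)\rfloor$, and draw the successive rewards of arm 1 in advance. With probability $2^{-n}\ge\gamma^{3/4}$, the first $n$ are all zero. On this event, after $n$ pulls arm 1 has estimate zero and index at most

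$$
\frac{\frac12\sqrt{\log\big(2(1+n)^3/\gamma\big)}+1}{\sqrt{1+n}} .
$$

As $\gamma\to0$, this tends to $\sqrt{(\log2)/3}<0.481$. So for small $\gamma$, arm 1 is pulled at most $n$ times. Every other round has regret $1/100$. ∎

## C Proof for Theorem 2

Let $\xi_{k,t}=\sum_{w\in S_{k,t}}\epsilon_{k,w}X_w$. Fix $k$, $q$, $n\ge1$ and $s=\pm z_n/(n\sigma^2L^2)$. The process

$$
\exp\big(s(\xi_{k,t})_q-s^2\sigma^2L^2n_{k,t}/2\big)
$$

is a supermartingale starting at one. It exceeds $4dKn^2/\delta$ if $n_{k,t}=n$ and $\pm(\xi_{k,t})_q>z_n$. By Ville's inequality and a union bound, outside an event of probability $\sum_n\delta/(2n^2)<\delta$ we have $\|\xi_{k,t}\|_\infty\le z_n$ whenever $n_{k,t}=n\ge1$.

Work on this event and suppose $H_{k,t}\supseteq\operatorname{Supp}(\beta_k)$. Omit subscripts and put $v=\hat\beta-\beta$. Following KA and Bühlmann and van de Geer (2011), compare the objective at $\hat\beta$ and at $\beta$:

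$$
\sum_{w\in S_{k,t}}(X_w^{\mathsf T}v)^2+2\alpha\|\hat\beta\|_2^2+4z_n\|\hat\beta\|_1\le2\xi^{\mathsf T}v+2\alpha b^2+4z_nb .
$$

We have $\xi^{\mathsf T}v\le z_n(\|\hat\beta\|_1+b)$ and $\|v\|_2^2\le2\|\hat\beta\|_2^2+2b^2$. Hence $\|v\|_V^2\le6bz_n+4\alpha b^2=\theta^2$. The induction in Corollary 1 now gives $\beta_k\in C_{k,t}$ for all $k$ and $t$.

Each arm that is pulled has $1+4\Theta_k^2=O\big(\sqrt{n_{k,T}\log(dKT)}\big)$. The theorem follows from Lemma 1, since $\sum_kn_{k,T}^{3/4}\le K^{1/4}T^{3/4}$ and $\log(dKT)=O(\log(dK)\log T)$. ∎
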